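# Robust Network Enhancement beyond the Box: Optimal Guarantees and a Zero–One Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust network enhancement seeks the cheapest upgrades that lift the worst or the best structure of a network to a utility target in every scenario. Rezaei and Wei replace the utility uncertainty set by a box, which costs no more than raising the target by a factor $1+\lambda$, where $\lambda$ bounds the relative perturbation. We determine when this factor can be improved, and at what price. To every convex uncertainty set in dimension $m$ we attach sampling ratios $s_1\ge s_2\ge\dots\ge1$, where $s_1$ is the factor of the box. For the lower-bound problem, the factor $(1+\varepsilon)s_k$ is attained with $\exp(O(k\log^2m))$ scenarios. The factor $(1-\varepsilon)s_k$ requires $\exp(\Omega(k))$ calls to a deterministic solver, even for adaptive randomized algorithms. On matroids, the upper-bound problem also admits the factor $(1+\varepsilon)s_k$. We then prove a zero–one law for families of perturbation sets closed under linear maps and limits. If the family omits a cube of some dimension, every factor $1+\varepsilon$ is attainable with polynomially many scenarios. Otherwise, improving on the box is NP-hard for both problems, already for spanning trees of series–parallel networks.

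## 1 Introduction

Operators of power, water and communication networks often improve service by upgrading a few existing links. They must commit to these upgrades before knowing what each link will cost or deliver. Rezaei and Wei [1] model this decision as follows.

A network has a set $E$ of $m$ components and a family of feasible structures, such as paths or spanning trees, with indicator vectors $\mathcal Y$. A plan $x\in\{0,1\}^m$ raises the utility of each selected component $e$ by $\hat u_e\ge0$. Utilities and upgrade costs lie in uncertainty sets $\mathcal U$ and $\mathcal C$. Write $a\cdot b$ for the componentwise product, and let
$$w(y)=\min_{u\in\mathcal U}\langle u,y\rangle,\qquad f(x)=\max_{c\in\mathcal C}\langle c,x\rangle .$$
The robust *lower-bound* and *upper-bound* problems with target $r$ are
$$\min_x f(x)\quad\text{s.t.}\quad \min_{y\in\mathcal Y}\{w(y)+\langle\hat u\cdot x,y\rangle\}\ge r,\tag{1}$$
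$$\min_x f(x)\quad\text{s.t.}\quad \max_{y\in\mathcal Y}\{w(y)+\langle\hat u\cdot x,y\rangle\}\ge r.\tag{2}$$

Even testing a plan for feasibility in (1) is a bilinear problem. Rezaei and Wei therefore replace $\mathcal U$ by its smallest enclosing box. Let $z(r)$ denote the optimal value of either problem, and suppose each utility varies by a factor of at most $1+\lambda$. They show that the box plan is feasible and costs at most $z((1+\lambda_{\mathcal U})r)$, for an explicit $\lambda_{\mathcal U}\le\lambda$.

This guarantee is independent of the dimension, but it ignores correlations and cannot be tightened by further computation. The loss can be substantial: with 5% perturbations, some box plans in [1] cost about 1.5 times as much as those of the exact formulation. We ask how much better one can do, for which uncertainty sets, and with how much work.

We measure guarantees on the same scale. An algorithm has *target factor* $\alpha$ and *cost factor* $\beta$ if, whenever $z(\alpha r)<\infty$, it returns a plan that is feasible for $r$ and costs at most $\beta z(\alpha r)$. A randomized algorithm must do so with probability at least $2/3$. A *formulation with target factor* $\alpha$ is a mixed-integer linear system that admits every plan feasible for $\alpha r$ and only plans feasible for $r$. Solving such a formulation gives cost factor one.

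Our results, stated for fixed $\lambda$ and $\varepsilon$, are as follows.

- **A characterization for every uncertainty set.** We introduce the sampling ratios $s_k$ of $\mathcal U$. For (1), we construct $\exp(O(k\log^2m))$ scenarios that give target factor $(1+\varepsilon)s_k$ for all structure families (Theorem 1 and Proposition 1). No algorithm that sees the structures only through a deterministic solver reaches $(1-\varepsilon)s_k$ with $\exp(o(k))$ calls (Theorem 2).

- **The same ratios for the upper-bound problem.** On spanning trees and all other matroids, (2) admits target factor $(1+\varepsilon)s_k$ and cost factor one in time $m^{O(k^2)}$. The costs may be deterministic, or uncertain with small sampling error (Theorem 3).

- **A zero–one law.** For a family of perturbation sets closed under linear maps and limits, there is no intermediate approximation threshold. If the family omits one cube, every target factor $1+\varepsilon$ is attainable. Otherwise the factor of the box is optimal unless $\mathrm P=\mathrm{NP}$ (Theorem 5). For general polytopes, the factor $1+\lambda$ is optimal for both problems (Theorem 4).

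### 1.1 Literature Review

Three lines of work bear on these results: network interdiction, the approximation of uncertainty sets, and sampling in normed spaces.

#### 1.1.1 Interdiction and Robust Enhancement

With deterministic data, (1) is an interdiction problem. For spanning trees, Ostrovsky, Rabani and Siman Tov [2] give a logarithmic approximation of the minimum cost. Luo et al. [3] give $(2+\varepsilon)$-approximations of the maximum tree weight under a budget. Chauhan et al. [4] study robust maximum-flow interdiction through a bounding formulation. For (1) and (2) with general uncertainty sets, the box bound of [1] is the only guarantee we know.

#### 1.1.2 Approximation of Uncertainty Sets

Bertsimas, Goyal and Sun [5] bound the loss of static solutions in terms of the symmetry of the uncertainty set. Ben-Tal, El Housni and Goyal [6] dominate the set by a simplex, with a loss that generally grows with the dimension. Goerigk and Khosravi [7] reduce a given scenario list, and Fairbrother, Goerigk and Zeng [8] convert one into a budgeted set.

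Our scenario lists are approximate convex Pareto sets in the sense of Diakonikolas and Yannakakis [9], whose algorithms assume a fixed dimension. Here the dimension is unbounded.

#### 1.1.3 Sampling in Normed Spaces

Maurey's empirical method [10] approximates an average by a short sample, and Barman [11] applies it to bilinear optimization. Pisier [12] showed that a normed space has nontrivial type exactly when it does not contain the spaces $\ell_1^n$ uniformly. Lemmas 1 and 3 adapt these two classical arguments. Bhattiprolu, Lee and Naor [13] relate type to the approximability of quadratic maximization.

Those methods need small two-sided sampling error. That condition is sufficient for a short scenario list, but it is not necessary, as a box shows. Our characterization uses a one-sided quantity. Its proof combines exhaustive sampling [14] with descriptions by multiplicative updates, as in [15].

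Section 2 characterizes the size of scenario approximations. Sections 3 and 4 treat the lower- and upper-bound problems. Section 5 proves the zero–one law, and Section 6 concludes.

**Notation.** Throughout, $m\ge2$ and $0<\varepsilon<1$. The sets $\mathcal U$ and $\mathcal C$ are nonempty, compact and convex, with componentwise minima $\underline u,\underline c>0$. For some $\lambda>0$ and $\Lambda:=1+\lambda$, they lie in $[\underline u,\Lambda\underline u]$ and $[\underline c,\Lambda\underline c]$.

Linear optimization over both sets is assumed to take polynomial time, and we treat convex programs as solved exactly. This is literal for rational polytopes. For curved sets it suppresses the usual arbitrarily small numerical tolerance. Running times omit factors polynomial in the input length.

A *deterministic solver* returns a minimizer of $\langle a,y\rangle$ over $\mathcal Y$ for a given $a\ge0$. We write $\Delta$ for the probability simplex on $E$. For $p\in\Delta$, $\hat p_k$ is the empirical distribution of $k$ independent draws from $p$. The standard concentration and symmetrization inequalities we use can be found in [16].

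## 2 Scenario Approximation of the Utility Set

This section replaces the box by a list of scenarios and determines how long the list must be.

### 2.1 Lists and Sampling Ratios

**Definition 1 (Scenario List).** A finite set $L\subseteq\mathcal U$ is an *$\alpha$-list* if $\min_{u\in L}\langle u,y\rangle\le\alpha\,w(y)$ for all $y\ge0$.

Requiring $L\subseteq\mathcal U$ loses nothing. Suppose arbitrary vectors $a^j$, such as lower corners of boxes, satisfy $w(y)/\alpha\le\min_j\langle a^j,y\rangle\le w(y)$ for all $y\ge0$. By the minimax theorem, each $\alpha a^j$ dominates a point of $\mathcal U$, and these points form an $\alpha$-list.

We normalize the utilities by setting
$$V=\{(u_e/\underline u_e)_{e\in E}:u\in\mathcal U\}\subseteq[1,\Lambda]^m,\qquad \varphi(q)=\min_{v\in V}\langle v,q\rangle .$$
Then $w(y)=\varphi(\underline u\cdot y)$. An $\alpha$-list corresponds to a subset of $V$ that contains, for each $p\in\Delta$, some $v$ with $\langle v,p\rangle\le\alpha\varphi(p)$.

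**Definition 2 (Sampling Ratio).** Let $\varphi_k(p)=\mathbb E\,\varphi(\hat p_k)$. The *sampling ratio* and the *two-sided sampling error* of order $k$ are
$$s_k(\mathcal U)=\max_{p\in\Delta}\frac{\varphi(p)}{\varphi_k(p)},\qquad \tau_k(\mathcal U)=\max_{p\in\Delta}\ \mathbb E\max_{v\in V}|\langle v,\hat p_k-p\rangle| .$$
The same definitions apply to $\mathcal C$.

The ratio $s_k$ measures what an adversary gains by attacking $k$ sampled components instead of the distribution they came from. Since $\varphi$ is concave, Jensen's inequality gives $1=\varphi_1\le\varphi_2\le\dots\le\varphi\le\Lambda$ on $\Delta$. Hence $s_k$ is nonincreasing, and
$$s_1=\max_{y\ge0,\ y\ne0}\frac{w(y)}{\langle\underline u,y\rangle}$$
is the exact worst-case ratio of the box.

**Example 1.** The experiments in [1] use the budgeted set
$$(1-\rho)\tilde u\le u\le\tilde u,\qquad \sum_e\frac{\tilde u_e-u_e}{\rho\tilde u_e}\le\Gamma .$$
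For $1\le\Gamma\le m$, the uniform distribution maximizes $\varphi$, so $s_1=(1-\rho\Gamma/m)/(1-\rho)$. Any $k\le\Gamma$ components can be at their minima simultaneously. Thus $s_k=s_1$ for all $k\le\Gamma$. △

### 2.2 The Size of an Optimal List

The next theorem gives upper and lower bounds in terms of the same ratio.

**Theorem 1.** *For every $\mathcal U$ and every $k\ge1$, the following hold.*

*(a) One can compute a number $\alpha\le(1+\varepsilon)s_k$ and an $\alpha$-list of size at most*
$$N_0=2\exp\!\big(8k\lambda^2\varepsilon^{-2}\ln^2m\big)$$
*in time $m^kN_0$.*

*(b) Every $\alpha$-list of size $N$ satisfies $\alpha\ge s_k\big(1-\lambda\sqrt{\ln N/(2k)}\big)$. In particular, $\alpha\le(1-\varepsilon)s_k$ forces $N\ge\exp(2k\varepsilon^2/\lambda^2)$.*

*Proof.* (a) Let $\eta=\varepsilon/2$. For $q\in\Delta$, fix $v(q)\in V$ attaining $\varphi(q)$. For each sequence $S$ of $k-1$ components, define
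$$g_S(e)=\varphi(\mathbf 1_S+\mathbf 1_e),\qquad e\in E,$$
where $\mathbf 1_S$ counts multiplicities.

The *tests at $q$* are $v(q)$ and the vectors $-g_S$. There are at most $m^{k-1}+1\le m^k$ tests. The entries of each differ by at most $\lambda$, so after adding a constant we may assume that they lie in $[0,\lambda]$. *Updating* $q$ by a test $g$ produces
$$q'_e=\frac{q_e(1+\theta g_e)}{1+\theta\langle g,q\rangle},\qquad \theta=\frac{\eta}{\lambda^2}.$$

Let $Q$ be the set of points reachable from the uniform distribution by at most $T=2\lambda^2\eta^{-2}\ln m$ updates. Then $|Q|\le2m^{kT}=N_0$. The algorithm computes
$$\sigma=\max_{q\in Q}\frac{\varphi(q)}{\varphi_k(q)}\in[1,s_k]$$
and returns the list $\{v(q):q\in Q\}$ with $\alpha=(1+\varepsilon)\sigma$.

To verify the list, fix $p\in\Delta$. Start from the uniform distribution, and update as long as some test at the current point $q$ satisfies $\langle g,p-q\rangle>\eta$. Using $t-t^2/2\le\ln(1+t)\le t$ for $t\ge0$, each update decreases the relative entropy by
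$$\mathrm{KL}(p\|q)-\mathrm{KL}(p\|q')\ \ge\ \theta\langle g,p-q\rangle-\frac{\theta^2\lambda^2}{2}\ >\ \frac{\eta^2}{2\lambda^2}.$$
The relative entropy is initially at most $\ln m$ and is never negative. The process therefore stops at some $q\in Q$, where
$$\langle v(q),p\rangle\le\varphi(q)+\eta,\qquad \langle g_S,q-p\rangle\le\eta\quad\text{for all }S.\tag{3}$$

Now replace $k$ draws from $p$ by draws from $q$, one at a time. Let $S_j$ consist of $j-1$ draws from $q$ and $k-j$ draws from $p$, all independent. Homogeneity of $\varphi$ and (3) give
$$\varphi_k(q)-\varphi_k(p)=\frac1k\sum_{j=1}^k\mathbb E\,\langle g_{S_j},q-p\rangle\le\eta .$$
Since $\varphi_k(p)\le\varphi(p)$ and $\varphi(p)\ge1$, we conclude that
$$\langle v(q),p\rangle\le\sigma\varphi_k(q)+\eta\le\sigma(\varphi(p)+\eta)+\eta\le(1+\varepsilon)\sigma\varphi(p).$$

(b) Let $L\subseteq V$ be the list, and let $p$ attain $s_k$. Hoeffding's maximal inequality gives
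$$\mathbb E\max_{v\in L}\langle v,p-\hat p_k\rangle\le\lambda\sqrt{\ln N/(2k)}.$$
Therefore
$$\alpha\varphi_k(p)\ge\mathbb E\min_{v\in L}\langle v,\hat p_k\rangle\ge\varphi(p)-\lambda\sqrt{\ln N/(2k)}.$$
The claim follows from $\varphi(p)\ge1$. ∎

The construction in (a) is thus nearly as compact as the best list for the given set, although it uses only linear optimization over that set.

**Corollary 1.** *Fix $\lambda$ and $\varepsilon$. If $\mathcal U$ has an $\alpha$-list of size $N$, then a $(1+\varepsilon)\alpha$-list can be computed, given $\alpha$, in time $(2N)^{O(\log^2m)}$.*

*Proof.* By part (b), $s_k\le(1+\varepsilon/3)\alpha$ for some $k=O(\log 2N)$. Run part (a) with accuracy $\varepsilon/3$ for $k=1,2,\dots$ until the returned ratio is at most $(1+\varepsilon)\alpha$. ∎

When the two-sided error is small, Maurey's method gives a shorter list.

**Lemma 1.** *We have $s_k\le1+\tau_k$, and a $(1+2\tau_k)$-list of size at most $m^k$ can be computed in time $m^k$.*

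*Proof.* The first claim follows from $\varphi(p)-\varphi_k(p)\le\tau_k$ and $\varphi_k\ge1$. For the second, list $v(q)$ for every empirical distribution $q$ of $k$ components. Given $p$, some such $q$ satisfies $\max_{v\in V}|\langle v,q-p\rangle|\le\tau_k$. Then $\langle v(q),p\rangle\le\varphi(q)+\tau_k\le\varphi(p)+2\tau_k$. ∎

## 3 Robust Lower-Bound Enhancement

This section turns lists into formulations and algorithms for (1). It then shows that no other use of a deterministic solver does substantially better.

### 3.1 Reformulation via Scenario Lists

Following [1], a *positive perfect relaxation* is a polyhedron over which every nonnegative linear objective has the same minimum as over $\mathcal Y$. We allow auxiliary variables. Paths and spanning trees have such relaxations of polynomial size.

**Proposition 1.** *Let $L$ be an $\alpha$-list.*

*(a) Given a positive perfect relaxation of polynomial size, (1) has a formulation with target factor $\alpha$ whose size is $|L|$ times a polynomial.*

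*(b) Let $\kappa=\max_e\hat u_e/\underline u_e$. Problem (1) has an algorithm with target factor $(1+\varepsilon)\alpha$ and cost factor $\beta=\max\{1,\kappa/\varepsilon\}$. Its running time and number of solver calls are $|L|$ times a polynomial.*

*Proof.* (a) Impose
$$\min_{y\in\mathcal Y}\langle u/\alpha+\hat u\cdot x,\,y\rangle\ge r\qquad\text{for all }u\in L.\tag{4}$$
By Definition 1, every plan satisfying (4) is feasible for $r$. Since $L\subseteq\mathcal U$ and $\alpha\ge1$, every plan feasible for $\alpha r$ satisfies (4). Replace each minimum by the dual of its perfect relaxation. The resulting constraints are linear in $x$ and the dual variables.

(b) Use the ellipsoid method to minimize $f(x)$ over $x\in[0,1]^m$ subject to
$$\langle u+\hat u\cdot x,y\rangle\ge(1+\varepsilon)\alpha r\qquad\text{for all }u\in L,\ y\in\mathcal Y .$$
Separation takes $|L|$ solver calls, and the optimum is at most $z((1+\varepsilon)\alpha r)$.

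Set $X_e=1$ if $x_e\ge1/\beta$, and $X_e=0$ otherwise. Then $f(X)\le\beta f(x)$. For each $y\in\mathcal Y$, the coordinates rounded down contributed at most $\varepsilon\langle\underline u,y\rangle\le\varepsilon w(y)$. Hence
$$(1+\varepsilon)\alpha r\le(\alpha+\varepsilon)w(y)+\langle\hat u\cdot X,y\rangle\le(1+\varepsilon)\alpha\big(w(y)+\langle\hat u\cdot X,y\rangle\big),$$
so $X$ is feasible for $r$. ∎

### 3.2 A Lower Bound on Solver Calls

Say that a network is *driven by* $\mathcal U$ if the utility of each of its components is a fixed positive multiple of one coordinate of $u\in\mathcal U$. Several components may share a coordinate, as the segments of a subdivided link do. An $\alpha$-list for $\mathcal U$ yields an $\alpha$-list for every such network, so the preceding guarantees hold for all of them.

An algorithm might hope to beat these guarantees by choosing its queries adaptively, or by using weights that are not scenarios. The next theorem rules this out.

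**Theorem 2.** *For every $\mathcal U$, $k$ and $\varepsilon$, there is a set of $\mathrm{poly}(m,k,\Lambda/\varepsilon)$ components driven by $\mathcal U$, with unit costs, that has the following property. Suppose a randomized algorithm for (1) on these components sees the structure family only through at most $n$ calls to a deterministic solver. If it has target factor $\alpha\le(1-\varepsilon)s_k$ and any finite cost factor, then*
$$2n+1\ \ge\ \frac14\exp\!\Big(\frac{k\varepsilon^2}{13\Lambda^2}\Big).$$

*Proof.* Let $\delta=\varepsilon/(5\Lambda)$, and let $p^*$ attain $s_k$. Let $M$ be the least multiple of $k$ with $M\ge\max\{12k^2,m/\delta\}$. Round $p^*$ to a distribution $p$ whose entries are multiples of $1/M$, at total variation distance at most $\delta$. This changes $\varphi$ by at most $\lambda\delta$. Coupling the draws shows the same for $\varphi_k$.

Create $M$ blocks of $M/k$ components each. Exactly $Mp_e$ blocks have type $e$, and each component in such a block has utility $u_e/\underline u_e$. Every enhancement equals $\lambda$, and the target is
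$$r=M\varphi_k(p^*)(1+2\Lambda\delta).$$

The family $\mathcal Y_0$ consists of all sets of $M-\lceil\delta M\rceil$ components from distinct blocks. A set with one component from every block has robust utility $M\varphi(p)$. Since $\lceil\delta M\rceil\le2\delta M$, every member of $\mathcal Y_0$ has robust utility at least
$$M\varphi(p)-2\Lambda\delta M\ \ge\ M\varphi(p^*)(1-3\Lambda\delta)\ \ge\ \alpha r .$$
So $z(\alpha r)=0$ on $\mathcal Y_0$, and the algorithm returns $x=0$ with probability at least $2/3$.

The family $\mathcal Y_1$ also contains the union $T$ of $k$ independent, uniformly random blocks. These blocks are distinct except with probability at most $k^2/M\le1/12$. When they are distinct, $w(\mathbf 1_T)=M\varphi(\hat p_k)$. Moreover, $z(\alpha r)<\infty$, because enhancing everything gives $T$ utility at least $M\Lambda\ge\alpha r$.

By the bounded differences inequality, $\varphi(\hat p_k)\le\varphi_k(p)+\lambda\delta$ except with probability at most $e^{-2k\delta^2}$. If this bound holds and the blocks are distinct, then $w(\mathbf 1_T)<r$, so $x=0$ is infeasible on $\mathcal Y_1$.

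It remains to show that the solver rarely reveals $T$. Fix a query $a\ge0$, and let $a_i$ be its smallest entry in block $i$. Let $F(t)$ be the fraction of all blocks with $a_i>t$, and let $\hat F(t)$ be this fraction among the sampled blocks. The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that
$$\Pr\big[\sup_t|\hat F(t)-F(t)|>\delta\big]\le2e^{-2k\delta^2}.$$
Outside this event, and for distinct blocks,
$$\langle a,\mathbf 1_T\rangle\ \ge\ M\int_0^\infty\hat F(t)\,dt\ \ge\ \int_0^\infty\big(MF(t)-\lceil\delta M\rceil\big)^+dt\ =\ \min_{y\in\mathcal Y_0}\langle a,y\rangle .$$
The last equality holds because both sides are the sum of the $M-\lceil\delta M\rceil$ smallest values $a_i$.

Let the solver for $\mathcal Y_1$ repeat the answer for $\mathcal Y_0$ whenever that answer remains optimal. The queries made on $\mathcal Y_0$ are independent of $T$. By a union bound, the algorithm therefore fails on $\mathcal Y_1$ with probability at least
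$$\tfrac23-\tfrac1{12}-(2n+1)e^{-2k\delta^2}.$$
This must be at most $1/3$, and $2\delta^2\ge\varepsilon^2/(13\Lambda^2)$. ∎

Theorems 1 and 2 determine the tradeoff between solver calls and conservatism for every uncertainty set, up to $1\pm\varepsilon$ in the target factor and $\log^2m$ in the exponent. For Example 1 with $\Gamma=0.2m$, any fixed improvement on the box needs exponentially many scenarios. Methods that exploit a particular structure family can escape this bound, and Section 5 addresses such methods.

## 4 Robust Upper-Bound Enhancement

In (2), the relaxation with fractional structures is convex, so the difficulty lies in rounding. This section shows that rounding on a matroid loses essentially no more than independent sampling.

### 4.1 Dependent Rounding and Sampling

Call a random binary vector $Y$ with mean $y$ *negatively correlated* if $\mathbb E\prod_{e\in S}Y_e\le\prod_{e\in S}y_e$ for all $S$. Chekuri, Vondrák and Zenklusen [18, Theorem 1.1] round any point of a matroid base polytope, in polynomial time, to a negatively correlated random basis with that mean.

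**Lemma 2.** *Let $Y$ be negatively correlated with mean $y\ne0$. Let $a>0$ satisfy $a_e\le b$ whenever $0<y_e<1$, and put $A=\langle a,y\rangle$ and $p=a\cdot y/A$. Then $\operatorname{Var}\langle a,Y\rangle\le bA$. Moreover, if $G$ is convex and positively homogeneous on $\mathbb R^m_+$, with $0\le G\le\lambda$ on $\Delta$, then*
$$\mathbb E\,G(a\cdot Y)\le A\,\mathbb E\,G(\hat p_k)+2\lambda k\sqrt{bA}.$$

*Proof.* Covariances are nonpositive, so the variance is at most $\sum_ea_e^2y_e(1-y_e)\le bA$.

If $k^2b\ge A$, the second claim follows from $\mathbb E\,G(a\cdot Y)\le\lambda A$. Assume that $k^2b<A$. Let $t=\langle a,Y\rangle/A$ and $P=a\cdot Y/(tA)\in\Delta$; outcomes with $t=0$ contribute nothing below. With $\bar t=\min\{t,1\}$, we have $t\le\bar t^{\,k}+k|1-t|$. Hence
$$\frac{\mathbb E\,G(a\cdot Y)}{A}=\mathbb E[t\,G(P)]\le\mathbb E[\bar t^{\,k}G(P)]+\lambda k\sqrt{b/A}.\tag{5}$$

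Call a sequence $S=(e_1,\dots,e_k)$ *regular* if it repeats no component with fractional $y_e$. Given $Y$, a sequence of $k$ draws from $P$ is irregular with probability at most $k^2b/(tA)$. By Jensen's inequality,
$$G(P)\le\sum_{S\text{ regular}}G(\mathbf 1_S/k)\prod_{i=1}^kP_{e_i}+\frac{\lambda k^2b}{tA}.$$
For regular $S$, negative correlation gives
$$\mathbb E\Big[t^k\prod_iP_{e_i}\Big]=A^{-k}\,\mathbb E\prod_ia_{e_i}Y_{e_i}\le\prod_ip_{e_i}.$$
Since $G\ge0$ and $\bar t^{\,k}\le\min\{t^k,t\}$, it follows that
$$\mathbb E[\bar t^{\,k}G(P)]\le\mathbb E\,G(\hat p_k)+\lambda k^2b/A.$$
Substitute this into (5), and use $k^2b/A\le k\sqrt{b/A}$. ∎

### 4.2 Approximation on Matroids

**Theorem 3.** *Fix $\lambda$ and $\varepsilon$, and let $\delta=\varepsilon^2/(256\Lambda^4)$. Let the structures be the bases of a matroid. Suppose we are given $k$ and $s$ with $s_k(\mathcal U)\le s\le\Lambda$ and $\tau_k(\mathcal C)\le\delta^2/2$. Then (2) has a randomized algorithm with target factor $\alpha=(1+\varepsilon)s$, cost factor one and running time $m^{O(k^2)}$.*

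The condition on $\mathcal C$ holds for every $k$ when the costs are deterministic.

*Proof.* Replace each component $e$ by two parallel copies, a plain copy $e^0$ and an enhanced copy $e^1$. For a vector $\mu$ on the copies, define
$$y(\mu)_e=\mu_{e^0}+\mu_{e^1},\qquad x(\mu)_e=\mu_{e^1},\qquad W(\mu)=w(y(\mu))+\langle\hat u,x(\mu)\rangle .$$
Give the copies weights $h(e^0)=\underline u_e$ and $h(e^1)=\underline u_e+\hat u_e$. Then $\langle h,\mu\rangle\le W(\mu)\le\Lambda\langle h,\mu\rangle$.

As observed in [1], enhancements outside the selected structure can be dropped. So an optimal solution for the target $\alpha r$ is a basis $B^*$ of the doubled matroid. Set
$$D=5\Lambda^2k^2/\delta^3,\qquad \ell=\lceil D/\delta\rceil .$$

*Step 1: relaxation.* If the rank is at most $\ell$, enumerate all bases. Otherwise, guess the set $H$ of the $\ell$ heaviest elements of $B^*$, and let $b$ be the least weight in $H$. Minimize $f(x(\mu))$ over the base polytope subject to $W(\mu)\ge\alpha r$, with $\mu=1$ on $H$ and $\mu=0$ on all other copies heavier than $b$.

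This program is convex, and $B^*$ is feasible for it. Its solution $\mu$ therefore satisfies $f(x(\mu))\le z(\alpha r)$. With $R=W(\mu)$, we have $R\ge\alpha r$ and $b\le R/\ell$.

*Step 2: trimming.* Let $J=\{e:e^1\notin H\}$. We move mass from $e^1$ to $e^0$ for components $e\in J$. First move $D$ units in order of decreasing $\underline c_e$, or all the mass if there is less. Then move a fraction $\delta$ of what remains on each $e^1$.

The result $\mu'$ lies in the base polytope, and its fractional copies have weight at most $b$. Since $y(\mu')=y(\mu)$,
$$W(\mu')\ge R-Db-\delta R\ge(1-2\delta)R .$$
Let $x'$ be the restriction of $x(\mu')$ to $J$, and put $A=\langle\underline c,x'\rangle$. Let $b'$ be the largest $\underline c_e$ on the support of $x'$, with $b'=0$ if the support is empty. Every $c\in\mathcal C$ dominates $\underline c$, so
$$f(x(\mu'))\le z(\alpha r)-Db'-\delta A .\tag{6}$$

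Round $\mu'$ to a negatively correlated basis $Z$. Both $x(Z)$ and $y(Z)$ are negatively correlated; for the latter, expand the products.

*Step 3: cost.* If $A=0$, then $x(Z)=x(\mu')$, and the cost is at most $z(\alpha r)$. Otherwise, let $X$ be the restriction of $x(Z)$ to $J$, let $p=\underline c\cdot x'/A$, and define
$$G(q)=\max_v\big|\langle v,q\rangle-\langle\mathbf 1,q\rangle\langle v,p\rangle\big|,$$
where $v$ ranges over the normalized cost set. Rounding raises the robust cost by at most the nonnegative quantity
$$G(\underline c\cdot X)+\Lambda|\langle\underline c,X\rangle-A|.$$
By Lemma 2 and the arithmetic–geometric mean inequality, its expectation is at most
$$\frac{\delta^2A}{2}+3\Lambda k\sqrt{b'A}\ \le\ \delta^2A+\frac{9\Lambda^2k^2b'}{2\delta^2}\ \le\ \delta(\delta A+Db').$$
Markov's inequality and (6) show that $f(x(Z))>z(\alpha r)$ with probability at most $\delta$.

*Step 4: utility.* Apply Lemma 2 to $y(Z)$ with $a=\underline u$. Take $G(q)=\langle v(p),q\rangle-\varphi(q)$, where $p$ is now proportional to $\underline u\cdot y(\mu)$. Here $\mathbb E\,G(\hat p_k)=\varphi(p)-\varphi_k(p)$, so
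$$\mathbb E\,w(y(Z))\ge\frac{w(y(\mu))}{s}-2\lambda k\sqrt{bR}\ge\frac{w(y(\mu))}{s}-\delta R .$$
Consequently, $\mathbb E\,W(Z)\ge R(1/s-3\delta)$. The variance bound in Lemma 2, applied to $h$ and $Z$, also gives $\mathbb E\,W(Z)^2\le2\Lambda^2R^2$.

Let $\gamma$ be the probability that both $W(Z)\ge r$ and $f(x(Z))\le z(\alpha r)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,W(Z)\le r+\sqrt2\,\Lambda R\,(\sqrt\gamma+\sqrt\delta).$$
Since $r\le R/((1+\varepsilon)s)$ and $s\le\Lambda$, we obtain
$$\sqrt2\,\Lambda\sqrt\gamma\ \ge\ \frac{\varepsilon}{2\Lambda}-3\delta-\sqrt2\,\Lambda\sqrt\delta\ \ge\ \frac{\varepsilon}{4\Lambda}.$$
Thus $\gamma\ge\varepsilon^2/(32\Lambda^4)$. Repeat the rounding $O(\Lambda^4/\varepsilon^2)$ times for each of the at most $(2m)^\ell$ guesses. Return the cheapest plan whose basis satisfies $W(Z)\ge r$. ∎

The same ratios therefore control the loss from finitely many scenarios in (1) and the loss from integrality in (2).

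## 5 A Zero–One Law for the Box Approximation

Correlated uncertainty is commonly specified by a set of underlying factors and a linear map from factors to components. This section classifies the families that arise when the map is arbitrary.

**Definition 3 (Perturbation Model).** A *perturbation model* $\mathcal K$ is a nonempty family of finite-dimensional compact convex sets, each containing the origin, that is closed under linear images and Hausdorff limits. For $0<\rho<1$, a *$(\mathcal K,\rho)$-set* has the form
$$\{\tilde u\cdot(\mathbf 1+\rho\xi):\xi\in K\},\qquad \tilde u>0,\quad K\in\mathcal K,\quad K\subseteq[-1,1]^m .$$

For these sets we may take $\lambda=2\rho/(1-\rho)$. Since $\tilde u\in\mathcal U$ and $\underline u\ge(1-\rho)\tilde u$, the box has target factor at most $1/(1-\rho)$.

### 5.1 Models That Omit a Cube

The next lemma follows Pisier's submultiplicativity argument [12], with an additional step for asymmetric sets.

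**Lemma 3.** *If $[-1,1]^d\notin\mathcal K$, then there is a constant $\gamma>0$ such that every $(\mathcal K,\rho)$-set satisfies $\tau_k\le2\lambda k^{-\gamma}$ whenever $k$ is a power of $2d$.*

*Proof.* For $K\subseteq\mathbb R^n$, let $r_i(K)=\max_{\xi\in K}|\xi_i|$. Let $R(K)^2=\mathbb E\max_{\xi\in K}\langle\sigma,\xi\rangle^2$, where $\sigma$ is a uniform sign vector. Let $t_n\in[0,1]$ be the least constant such that
$$R(K)^2\le t_n^2\,n\sum_ir_i(K)^2\qquad\text{for all }K\in\mathcal K\text{ in }\mathbb R^n .$$

We first show that $t_{nn'}\le t_nt_{n'}$. Divide the coordinates of $K\subseteq\mathbb R^{nn'}$ into $n$ groups of size $n'$, and let $K^i$ be the projection on group $i$. Let $K_\sigma$ be the image of $K$ under $\xi\mapsto(\sum_j\sigma_{ij}\xi_{ij})_{i\le n}$. All these sets belong to $\mathcal K$. Multiplying each group of signs by a further independent sign preserves their distribution. Hence
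$$R(K)^2=\mathbb E\,R(K_\sigma)^2\le t_n^2\,n\sum_iR(K^i)^2\le t_n^2t_{n'}^2\,nn'\sum_{i,j}r_{ij}(K)^2 .$$

Next let $n=2d$, and suppose that $t_n=1$. By scaling and the Blaschke selection theorem, some $K\in\mathcal K$ has $\sum_ir_i^2=n$ and $R(K)=n$. For every $\sigma$, we have $\max_{\xi\in K}|\langle\sigma,\xi\rangle|\le\sum_ir_i\le n$, so equality holds throughout. Thus all $r_i$ equal one, and $K$ contains $\sigma$ or $-\sigma$ for every sign vector $\sigma$.

So $K\subseteq[-1,1]^n$ contains at least $2^{n-1}>\sum_{i<d}\binom ni$ vertices of the cube. By the Sauer–Shelah lemma [19], these vertices realize every sign pattern on some $d$ coordinates. The projection of $K$ on those coordinates is $[-1,1]^d$, a contradiction.

It follows that $t_{2d}<1$. Submultiplicativity then gives some $\gamma\in(0,1/2]$ with $t_k\le k^{-\gamma}$ for all powers $k$ of $2d$.

Finally, a normalized scenario satisfies $v_e-1=(g_e-1)+\rho g_e\xi_e$, where $g_e=\tilde u_e/\underline u_e\in[1,1/(1-\rho)]$. Both $g_e-1$ and $\rho g_e$ are at most $\lambda/2$. Symmetrization over the draws $e_1,\dots,e_k$ from $p$ gives
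$$\mathbb E\max_v|\langle v,\hat p_k-p\rangle|\le\frac2k\,\mathbb E\max_v\Big|\sum_i\sigma_i(v_{e_i}-1)\Big|\le\lambda\,(k^{-1/2}+t_k).\tag{7}$$
The last step uses that $\{(\rho g_{e_i}\xi_{e_i})_{i\le k}:\xi\in K\}$ belongs to $\mathcal K$. ∎

### 5.2 Hardness of Improving the Box

We reduce from Label Cover. An instance has vertex sets $A$ and $B$, with no isolated vertices, and $N$ constraints. Constraint $j$ joins $a(j)\in A$ to $b(j)\in B$. It is satisfied if a given map $\pi_j$ sends the label of $a(j)$ to the label of $b(j)$.

For every $\delta>0$ there are constant-size label sets for which the following is NP-hard [20, 21]: distinguish satisfiable instances from instances in which every labeling satisfies at most $\delta N$ constraints. We call the latter instances *unsatisfiable*. The second reduction below uses an agreement test among several neighbors, in the manner of Feige [22].

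**Theorem 4.** *Fix $0<\rho<1$ and $1\le\alpha<1/(1-\rho)$. Consider spanning trees of series–parallel multigraphs, with unit costs and $\hat u=\rho\tilde u$. Restrict $\mathcal U$ to either of the following classes, given as explicit affine images:*

*(i) images of cubes, centered at $\tilde u$ and contained in $[(1-\rho)\tilde u,(1+\rho)\tilde u]$;*

*(ii) images of products of simplices, contained in $[(1-\rho)\tilde u,\tilde u]$.*

*Then attaining target factor $\alpha$ with any finite cost factor is NP-hard for both (1) and (2). Moreover, no formulation of (1) with target factor $\alpha$ can be constructed in polynomial time unless $\mathrm{NP}=\mathrm{coNP}$.*

*Proof.* Choose $\gamma>0$ with $\alpha(1-\rho+\gamma)<1-\gamma$. Choose a power of two $D\ge\gamma^{-2}$, and then $\delta\le\min\{\gamma^2,\gamma/D\}$. Pad the label set of $B$ with unused labels so that its size $q$ is a power of two.

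For a power of two $n$, let $H_n$ be the Sylvester–Hadamard matrix, and define
$$\Theta_n=\{H_n\xi/n:\xi\in[-1,1]^n\}\ \text{ for class (i)},\qquad \Theta_n=\{\theta\ge0:\textstyle\sum_i\theta_i\le1\}\ \text{ for class (ii)}.$$
In both cases $\Theta_n$ contains the coordinate unit vectors and lies in the Euclidean unit ball. For class (i), this follows from $H_nH_n^{\mathsf T}=nI$.

The network is a chain of bundles of parallel edges, with one bundle for each $a\in A$. That bundle has an edge $(a,\sigma)$ for each label $\sigma$, with nominal utility $\deg(a)$. Spanning trees correspond to labelings $(\sigma_a)_{a\in A}$, and each has nominal utility $N$. For a given tree, write $\beta_j=\pi_j(\sigma_{a(j)})$.

*The lower-bound problem.* Introduce factors $\theta_b\in\Theta_q$ for $b\in B$, and set
$$u_{(a,\sigma)}=\deg(a)-\rho\sum_{j:\,a(j)=a}\theta_{b(j)}(\pi_j(\sigma)).$$
If the instance is satisfiable, take a satisfying labeling and let each $\theta_b$ be the unit vector of the label of $b$. The corresponding tree has utility $(1-\rho)N$.

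If it is unsatisfiable, fix any tree and any factors. Give each $b$ a random label, choosing $\beta$ with probability at least $\theta_b(\beta)^2$. The expected number of satisfied constraints is at most $\delta N$, so $\sum_j\theta_{b(j)}(\beta_j)^2\le\delta N$. By the Cauchy–Schwarz inequality, the tree has utility at least $(1-\sqrt\delta)N\ge(1-\gamma)N$.

*The upper-bound problem.* For each $b\in B$ and each sequence $t=(j_1,\dots,j_D)$ of constraints at $b$, let $\omega_t=\deg(b)^{1-D}/D$. Then $\sum_t\omega_t=N/D$, and the occurrences of each constraint in these sequences have total weight one. Introduce a factor $\theta_{t,\beta}\in\Theta_D$ for every $t$ and every label $\beta$, and set
$$u_{(a,\sigma)}=\deg(a)-\rho\sum_{(t,i):\,a(j_i)=a}\omega_t\,\theta_{t,\pi_{j_i}(\sigma)}(i).$$
A tree then has utility $N-\rho\sum_t\omega_t\sum_i\theta_{t,\beta_{j_i}}(i)$.

Under a satisfying labeling, the labels $\beta_{j_i}$ within each sequence agree. Each inner sum is then at most $\sqrt D$, so the robust utility is at least $(1-D^{-1/2})N\ge(1-\gamma)N$.

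Now consider any tree of an unsatisfiable instance. By choosing unit vectors, the adversary makes each inner sum equal to the number of distinct labels in the sequence. This number is at least $D$ minus the number of agreeing pairs.

Let $P_b$ be the largest fraction of the constraints at $b$ that share a value $\beta_j$. Two independent random constraints at $b$ agree with probability at most $P_b$, and unsatisfiability gives $\sum_b\deg(b)P_b\le\delta N$. The agreeing pairs therefore have total weight at most $\binom D2\delta N/D\le\gamma N$. Hence the robust utility is at most $(1-\rho+\gamma)N$.

*Conclusion.* Set $r=(1-\gamma)N/\alpha$, which exceeds $(1-\rho+\gamma)N$. Enhancing every edge gives each tree utility at least $N$, so $z(\alpha r)$ is finite. In each reduction, $x=0$ is feasible for $\alpha r$ in one case and infeasible for $r$ in the other. An algorithm with a finite cost factor must return $x=0$ in the first case and cannot return it in the second. It therefore decides the Label Cover instance.

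For (1), the first case is the unsatisfiable one. A feasible solution of the formulation with $x=0$ would be a polynomial-size certificate of unsatisfiability, which gives $\mathrm{NP}=\mathrm{coNP}$. ∎

For class (ii), we may take $1+\lambda=1/(1-\rho)$. Thus the factor $1+\lambda$ implied by [1] is optimal over all polytopes, for both problems. This remains true for polytopes given by explicit inequalities, as in [1]. To see this, attach a loop of utility $1-\rho\theta(i)$ for each factor coordinate, so that all defining constraints become linear constraints on $u$.

### 5.3 The Classification

**Theorem 5 (Zero–One Law).** *Fix a perturbation model $\mathcal K$ and $0<\rho<1$, and let $\mathcal U$ and $\mathcal C$ range over $(\mathcal K,\rho)$-sets.*

*(a) If $\mathcal K$ omits a cube of some dimension, then the following hold for every fixed $\varepsilon$.*

- *A $(1+\varepsilon)$-list can be computed in polynomial time.*
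- *Given a positive perfect relaxation of polynomial size, a formulation of (1) with target factor $1+\varepsilon$ can be constructed in polynomial time.*
- *Given a polynomial-time deterministic solver, (1) has a polynomial-time algorithm with target factor $1+\varepsilon$ and cost factor $O(1+\kappa/\varepsilon)$.*
- *On matroids, (2) has a randomized polynomial-time algorithm with target factor $1+\varepsilon$ and cost factor one.*

*(b) If $\mathcal K$ contains every cube, then every fixed target factor below the box guarantee $1/(1-\rho)$ is NP-hard to attain for both (1) and (2), whatever the cost factor. No formulation of (1) with such a factor can be constructed in polynomial time unless $\mathrm{NP}=\mathrm{coNP}$. Both claims hold for spanning trees of series–parallel multigraphs with unit costs.*

*Proof.* In case (a), Lemma 3 makes $\tau_k(\mathcal U)$ and $\tau_k(\mathcal C)$ as small as required, with $k$ depending only on $\mathcal K$, $\rho$ and $\varepsilon$. Lemma 1 supplies the list and the bound on $s_k(\mathcal U)$. The other claims follow from Proposition 1 and Theorem 3, applied with $\varepsilon/3$.

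In case (b), $\mathcal K$ contains every linear image of a cube, including $\{0\}$. The instances of Theorem 4(i) therefore use only $(\mathcal K,\rho)$-sets. ∎

**Example 2.** Centered ellipsoids, with arbitrary correlations, form a perturbation model with $t_k=k^{-1/2}$. By (7) and Lemma 1, they have $(1+\varepsilon)$-lists of size $m^{O(1+\lambda^2/\varepsilon^2)}$.

For fixed $\rho$, the exponent has the right order in $\varepsilon$. Take the ball of radius $\rho$ around $\mathbf 1$, and let $k=\lfloor\rho^2/(4\varepsilon^2)\rfloor\ge1$. A $k$-element set $S$ has robust utility $k-\rho\sqrt k$. A scenario $\mathbf 1-\rho\zeta$ with $\|\zeta\|_2\le1$ comes within $1+\varepsilon$ of this value only if $\sum_{e\in S}\zeta_e\ge\sqrt k/2$.

By the Cauchy–Schwarz inequality, $S$ must then contain at least $k/16$ of the at most $16k$ coordinates with $\zeta_e>1/(4\sqrt k)$. As $m\to\infty$, each scenario thus serves a fraction $O(m^{-k/16})$ of the sets $S$. In particular, one factor $\log m$ in Theorem 1(a) is necessary. △

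## 6 Conclusion

The box approximation is the first level of a hierarchy indexed by the sampling ratios of the uncertainty set. For every convex set with bounded relative perturbation, these ratios describe how closely the lower-bound problem can be approximated with a given number of scenarios or solver calls. They also bound the rounding loss of the upper-bound problem on matroids. For perturbation models closed under linear maps and limits, omitting a single cube allows arbitrarily small conservatism, while containing all cubes makes the box guarantee optimal.

Two questions remain open. The first is whether the $\log^2m$ in Theorem 1(a) can be reduced to $\log m$. The second is practical. The exponents in our constructions are large, and we have not tested whether generating only the violated scenarios in (4) yields a competitive method.
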